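# How Far Averaging Can Shape I.I.D. Inputs for Sparse Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose lk input vectors in Rⁿ, with i.i.d. entries of mean zero and variance one, are averaged in k groups of size l chosen after seeing the inputs. Let k → ∞, k/n → 0 and (l log k)/n → γ ∈ (0, ∞). We prove that the entries of the normalized averages can be given a limiting distribution ν if and only if ν is centred and has relative entropy at most γ with respect to the standard normal law. For Gaussian inputs, Gaussian noise of variance σ² and s log(en/s) = o(k), the best such grouping has minimax risk asymptotic to 2σ²s log(n/s)/(kG) over s-sparse vectors, where G > 1 solves G − 1 − log G = 2γ. Under the same assumptions we find the best gain of a one-pass grouping rule. It is strictly smaller than G, and a greedy rule attains it.**

***Index Terms*— Input design, Sparse regression, Compressive sensing, Minimax risk, Relative entropy, k-means.**

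## I. INTRODUCTION

We study the limits of input shaping for sparse linear regression. Borkar, Dwaracherla and Sahasrabudhe [1] replace $lk$ samples by $k$ averages of $l$ samples each, and use the averaged inputs as a compressive sensing matrix. Their thesis is that aggregation can improve reconstruction by changing the distribution of this matrix. Their groups are fixed in advance, so for i.i.d. inputs the only limiting shape available is the standard normal law. We ask which shapes become available when the groups may depend on the inputs, and how much the estimation error can then fall.

For $1\ll k\ll n$, both questions are governed by $\gamma=\lim (l\log k)/n$, which we take to be positive and finite.

- For i.i.d. entries of mean zero and variance one, the attainable shapes are exactly the centred laws within relative entropy $\gamma$ of the standard normal law (Theorem 3.4).
- For Gaussian inputs and noise, and $s\log(en/s)=o(k)$, the best grouping divides the minimax risk by the root $G>1$ of $G-1-\log G=2\gamma$. The lower bound on the risk also holds for the bounded i.i.d. inputs of [1], provided $k=o(l)$ (Theorem 3.6).
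- In the same Gaussian setting, if each sample must be assigned on arrival, the best factor is an explicit $G_1<G$ (Theorem 3.7).

For a given matrix, Candès and Davenport [2] bound the sparse minimax risk from below, up to a constant, in terms of the Frobenius norm. The sharp constant for Gaussian matrices, which corresponds to fixed groups, is in [3], [4]. Regression from group averages without sparsity is treated in [5] for random groups and in [6] for input-dependent groups.

The closest probabilistic work concerns detecting Gaussian mixtures with a fixed number of clusters and a sample size proportional to $n$. Banks et al. [7] give first and second moment bounds which differ by a factor $\sqrt2$ when there are many clusters. The threshold is predicted in [8], and the limiting mutual information for fixed rank is established in [9]. The question of which empirical laws can be extracted from noise has been studied for linear projections in [10].

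We borrow several methods. Boosting an exponentially small probability by concentration goes back to Frieze [11], and our use of the Lindeberg method follows [12]. Our one-pass rule is analogous to the incremental search for large submatrices in [13]. The main new step is Proposition 3.3. It shows that the first moment bound is tight for every centred target law when the number of groups grows with the dimension.

## II. BASIC SET-UP

Let $N=lk$. The inputs $X_1,\dots,X_N\in\mathbb R^n$ are the rows of a matrix $X$ whose entries are i.i.d. from a fixed law of mean zero and variance one. As in [1], we treat one response at a time:
$$y=Xa+\sigma\xi,$$
where $a$ is $s$-sparse and $\xi$ is standard Gaussian and independent of $X$.

A *grouping* is a map $\pi:[N]\to[k]$ taking each value $l$ times. The set $\Pi$ of groupings satisfies
$$e^{-N}k^N\le|\Pi|\le k^N.$$
Let $S_\pi$ be the $k\times N$ matrix with entries $l^{-1/2}\mathbf 1\{\pi(t)=i\}$. Its rows are orthonormal, and $\bar X_\pi=S_\pi X$ is $\sqrt l$ times the matrix of group averages. If $\pi$ depends only on $X$, then
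$$S_\pi y=\bar X_\pi a+\sigma\bar\xi,$$
where $\bar\xi\in\mathbb R^k$ is standard Gaussian and independent of $X$.

We measure the quality of a $k\times n$ matrix $M$ by its minimax risk
$$\rho(M)=\inf_{\hat a}\ \sup_{a\ s\text{-sparse}}E_{\bar\xi}\,\|\hat a(Ma+\sigma\bar\xi)-a\|^2 .$$
As in the recovery theorems of [1], one realization of the matrix must therefore serve all sparse vectors.

All limits are taken under
$$k\to\infty,\qquad k/n\to0,\qquad (l\log k)/n\to\gamma\in(0,\infty).\tag{1}$$
These conditions imply
$$l\to\infty,\qquad l=o(n),\qquad N+k^2=o(kn),\qquad k^N=e^{(\gamma+o(1))kn}.$$

Put $\psi(u)=u-1-\log u$, and let $G=G(\gamma)>1$ solve $\psi(G)=2\gamma$. We write $D(\nu)$ for the relative entropy of $\nu$ with respect to $\mathcal N(0,1)$. Thus $D(\mathcal N(0,G))=\gamma$. The Euclidean and operator norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. "With high probability" means with probability tending to one.

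## III. INPUT SHAPING APPROACH

### A. Main result

Let $L(M)$ be the empirical distribution of the entries of $M$, and let $d$ be the bounded Lipschitz metric on probability laws.

*Definition 3.1 (Attainable law):* A law $\nu$ on $\mathbb R$ is attainable if $\min_{\pi\in\Pi}d(L(\bar X_\pi),\nu)\to0$ in probability.

We begin with a constraint that every grouping obeys.

*Proposition 3.2:* Let $X$ be Gaussian, and let $\lambda_i(\pi)$ be the eigenvalues of $\bar X_\pi\bar X_\pi^\top/n$. For every $\epsilon>0$, with high probability,
$$\max_\pi\frac1k\sum_{i=1}^k\psi(\lambda_i(\pi))\le2\gamma+\epsilon.\tag{2}$$
Consequently $\max_\pi\|\bar X_\pi\|_F^2\le(G+o_P(1))kn$.

*Proof:* For fixed $\pi$, the matrix $\bar X_\pi$ is standard Gaussian. Bartlett's decomposition gives
$$\sum_i\psi(\lambda_i)=c_0/n+\sum_{i=1}^k\psi(c_i/n),$$
with independent $c_0\sim\chi^2_{k(k-1)/2}$ and $c_i\sim\chi^2_{n-i+1}$. Fix $\theta\in(0,1)$. For $c\sim\chi^2_m$,
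$$Ee^{\theta n\psi(c/n)/2}=\Big(\frac n{2e}\Big)^{\theta n/2}(1-\theta)^{-(m-\theta n)/2}\,\frac{\Gamma((m-\theta n)/2)}{\Gamma(m/2)}.$$
By Stirling's formula this is $e^{o(n)}$, uniformly over $n-k\le m\le n$. Also $Ee^{\theta c_0/2}=e^{O(k^2)}$.

A given $\pi$ therefore violates (2) with probability at most $\exp(-\theta(\gamma+\epsilon/2)kn+o(kn))$. Take $\theta$ close to $1$ and sum over $\pi$. The last assertion follows from Jensen's inequality. ∎

For the other direction, we plant a grouping with the desired shape and show that the law of $X$ changes little on the exponential scale.

Let $P_0$ be the standard Gaussian law of $X$. Suppose $\nu$ has density $f$ with respect to $\mathcal N(0,1)$, and put $F(M)=\prod_{i,j}f(M_{ij})$. Let $P_\pi$ have density $F(S_\pi X)$ with respect to $P_0$. Under $P_\pi$ the entries of $\bar X_\pi$ are i.i.d. with law $\nu$. The uniform mixture $P_*$ of the laws $P_\pi$ has density
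$$\Lambda(X)=|\Pi|^{-1}\sum_{\pi'\in\Pi}F(S_{\pi'}X).$$

*Proposition 3.3:* Suppose $\nu$ is centred, $\log f$ is bounded and Lipschitz, and $D(\nu)<\gamma$. Then $P_*(\Lambda\le e^{\epsilon kn})\to1$ for every $\epsilon>0$.

*Proof:* Since $\Lambda$ is invariant under permutations of the samples, we may work under $P_\pi$ for one fixed $\pi$. Fix $\delta\in(0,1)$. The constants $c,C,K$ below depend only on $f$.

**1) Counting overlaps.** The *cells* of a grouping $\pi'$ are the sets $\pi^{-1}(i)\cap\pi'^{-1}(i')$. Its *table* is the $k\times k$ array of cell sizes. There are at most $2^{N+k^2}$ tables. Let $T(\pi')$ be the union of the cells of size at least $\delta l$.

Each group of $\pi$ contains at most $1/\delta$ such cells. Given the table, there are thus at most $(1+1/\delta)^N$ choices for $T(\pi')$ together with the restriction of $\pi'$ to it. Each choice has at most $k^{N-|T(\pi')|}$ extensions. Hence
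$$\sum_{\pi'}k^{|T(\pi')|}\le2^{N+k^2}(1+1/\delta)^Nk^N=e^{o(kn)}|\Pi|.\tag{3}$$

**2) The density of a subsample.** For $T\subset[N]$, let $\Lambda_T$ be the density of $(X_t)_{t\in T}$ under $P_\pi$, relative to its Gaussian law. Put $r_i=|T\cap\pi^{-1}(i)|/l$ and $f_r(u)=Ef(u+\sqrt{1-r}\,Z)$, with $Z$ standard normal. Then
$$\log\Lambda_T=\sum_{i,j}\log f_{r_i}\Big(l^{-1/2}\sum_{t\in T\cap\pi^{-1}(i)}X_{tj}\Big).$$
The $kn$ terms are independent and bounded by $\|\log f\|_\infty$.

The mean of term $(i,j)$ is the relative entropy of $r_il$ of the $l$ exchangeable variables $(X_{tj})_{\pi(t)=i}$. For an exchangeable law, the relative entropy of $m$ coordinates with respect to an i.i.d. law is convex in $m$ and vanishes at $m=0$. This is Han's inequality: the increments in the chain rule increase with the number of conditioning variables. At $m=l$ the relative entropy is $D(\nu)$, so the mean is at most $r_iD(\nu)$.

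Eventually $nD(\nu)\le l\log k$, and then $E\log\Lambda_T\le|T|\log k$. By Hoeffding's inequality,
$$\Lambda_T\le k^{|T|}e^{\delta kn}\tag{4}$$
fails with probability at most $e^{-c\delta^2kn}$. With high probability, (4) holds for all $2^N$ sets $T$.

**3) Removing the planting outside $T$.** Put $J_i=\pi^{-1}(i)\setminus T$. Let $Q_T$ be the $N\times k$ matrix whose $i$th column is $\mathbf 1_{J_i}/\sqrt{|J_i|}$, or zero if $J_i$ is empty. Take an independent standard Gaussian $k\times n$ matrix $W$, and set
$$V_T=Q_T^\top X-W,\qquad X^{(T)}=X-Q_TV_T.$$
This replaces the normalized sum over each $J_i$ by a fresh Gaussian vector.

Under $P_0$, three collections are independent: the samples in $T$, the sums over the $J_i$, and the deviations from the mean within each $J_i$. The density $F(S_\pi X)$ involves only the first two. It follows that $X^{(T)}$ has density $\Lambda_T$ with respect to $P_0$. Since $X^{(T)}$ and $X$ agree on $T$, for every $\pi'$ we have
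$$E\big[F(S_{\pi'}X^{(T)})/\Lambda_T\big]=E_0F(S_{\pi'}X)=1.\tag{5}$$

**4) Small cells have little effect.** Take $T=T(\pi')$ and $B=S_{\pi'}Q_T$, so that
$$S_{\pi'}X-S_{\pi'}X^{(T)}=BV_T.$$
We have $\|B\|\le1$. Every cell inside $J_i$ has fewer than $\delta l$ elements, so
$$\|B\|_F^2=\sum_{i:J_i\neq\emptyset}\ \sum_{i'}\frac{|J_i\cap\pi'^{-1}(i')|^2}{l\,|J_i|}\le\delta k.$$

The entries of $V_T$ are independent. They have mean zero because $\nu$ is centred, and they are uniformly subgaussian because $f$ is bounded. Say their moment generating functions are at most $e^{Ku^2/2}$. For a column $v$ of $V_T$ and an independent standard Gaussian vector $z$,
$$Ee^{\|Bv\|^2/(4K)}=Ee^{\langle z,Bv\rangle/\sqrt{2K}}\le Ee^{\|B^\top z\|^2/4}\le e^{\|B\|_F^2/2}.$$
Hence $\|BV_T\|_F^2\le4K\delta kn$, except with probability $e^{-\delta kn/2}$.

The matrix $BV_T$ depends on $\pi'$ only through its table and $T$, for which there are $e^{o(kn)}$ choices. Since $\log f$ is Lipschitz, with high probability every $\pi'$ satisfies
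$$F(S_{\pi'}X)\le e^{C\sqrt\delta\,kn}F(S_{\pi'}X^{(T(\pi'))}).\tag{6}$$

**5) Conclusion.** When (4) and (6) hold,
$$\Lambda\le e^{(C\sqrt\delta+\delta)kn}\cdot\frac1{|\Pi|}\sum_{\pi'}k^{|T(\pi')|}\,\frac{F(S_{\pi'}X^{(T(\pi'))})}{\Lambda_{T(\pi')}}.$$
By (3) and (5), the second factor has expectation at most $e^{o(kn)}$. By Markov's inequality it is at most $e^{\delta kn}$ with high probability. Choose $\delta$ with $C\sqrt\delta+2\delta\le\epsilon$. ∎

These two propositions give the shaping theorem.

*Theorem 3.4:* Assume (1), and let the entries of $X$ be i.i.d. from a fixed law of mean zero and variance one. Then $\nu$ is attainable if and only if it has mean zero and $D(\nu)\le\gamma$.

*Proof:* **Necessity for Gaussian inputs.** Suppose $D(\nu)>\gamma$. By lower semicontinuity, $D\ge\gamma+2\eta$ on some closed ball around $\nu$, for some $\eta>0$. By Sanov's theorem, $L(\bar X_\pi)$ lies in this ball with probability eventually at most $e^{-(\gamma+\eta)kn}$. A union bound over $\pi$ shows that $\nu$ is not attainable.

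The mean of $L(\bar X_\pi)$ does not depend on $\pi$ and tends to zero. With high probability its second moment is at most $G+1$ for all $\pi$, by Proposition 3.2. An attainable law is therefore centred.

**Sufficiency for Gaussian inputs.** First let $\nu$ be as in Proposition 3.3, and put $\Phi(X)=\min_\pi d(L(\bar X_\pi),\nu)$. Under $P_*$, the law of large numbers gives $\Phi\to0$ in probability. For any $\epsilon>0$, eventually
$$P_0(\Phi\le\epsilon)\ge e^{-\epsilon kn}P_*(\Phi\le\epsilon,\ \Lambda\le e^{\epsilon kn})\ge\tfrac12e^{-\epsilon kn}.$$
The function $\Phi$ is $(kn)^{-1/2}$-Lipschitz in Frobenius norm. Gaussian concentration gives $P_0(\Phi\le E_0\Phi-u)\le e^{-knu^2/2}$ for $u>0$. Thus $\limsup E_0\Phi\le\epsilon+\sqrt{2\epsilon}$, and $\nu$ is attainable.

Now let $\nu$ be any centred law with $D(\nu)\le\gamma$, and let $f$ be its density. Truncating and smoothing $f$ gives bounded Lipschitz functions $h_m\ge0$ such that, with integrals against $\mathcal N(0,1)$,
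$$\int(1+|u|)\,|h_m-f|\to0,\qquad\int h_m\log h_m\to D(\nu).$$
For $\eta\in(0,1)$, consider
$$(1-\eta)h_m(u)+\eta+\alpha_m+\beta_m\tanh u,$$
with $\alpha_m,\beta_m\to0$ chosen to give mass one and mean zero. For large $m$ its logarithm is bounded and Lipschitz. By convexity its relative entropy is at most $(1-\eta)\gamma+o(1)$. So $\nu$ is a weak limit of attainable laws, and it is attainable by the triangle inequality.

**General inputs.** For smooth compactly supported functions $\phi_1,\dots,\phi_q$, put
$$H_\pi=\sum_{p=1}^q\Big(\int\phi_p\,dL(\bar X_\pi)-\int\phi_p\,d\nu\Big)^2.$$
The law $\nu$ is attainable exactly when $E\min_\pi H_\pi\to0$ for every such family. For $\beta>0$, the function
$$\Psi(X)=-\frac1{\beta kn}\log\sum_\pi e^{-\beta knH_\pi}$$
differs from $\min_\pi H_\pi$ by at most $(\gamma+o(1))/\beta$.

Each $X_{tj}$ enters one entry of $\bar X_\pi$, with weight $l^{-1/2}$. For $r=1,2,3$, the $r$th derivative of $knH_\pi$ in $X_{tj}$ is therefore uniformly $O(l^{-r/2})$. That of $\Psi$ is $O_\beta(l^{-r/2}/(kn))$.

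Replace the $Nn$ entries by Gaussians one at a time, using second order Taylor expansions. The total change in $E\Psi$ is
$$O_\beta\Big(l^{-1/2}+E\min\{X_{11}^2,\ |X_{11}|^3/\sqrt l\}\Big),$$
which tends to zero by dominated convergence. Letting $\beta\to\infty$ shows that attainability does not depend on the input law. ∎

### B. Sparse regression

From now on we also assume $s\log(en/s)=o(k)$, and we put
$$\rho_0=\frac{2\sigma^2s\log(n/s)}{k}.$$
The next proposition converts information about $\bar X_\pi$ into risk bounds. Its arguments are standard; the estimator in (b) debiases and then thresholds, as in [4].

*Proposition 3.5:* Fix $g,c>0$.

(a) Uniformly over matrices $M$ with at least $cn$ columns of squared norm at most $gk$, we have $\rho(M)\ge(1-o(1))\rho_0/g$.

(b) Let $X$ be Gaussian and let $\pi$ be a function of $XX^\top$. If the empirical law of the $\lambda_i(\pi)$ tends in probability to the point mass at $g$, then $\rho(\bar X_\pi)\le(1+o_P(1))\rho_0/g$.

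*Proof:* Fix a small $\epsilon>0$.

(a) Form $s$ disjoint blocks of $m=\lfloor cn/s\rfloor$ such columns. Let $a$ have one uniformly placed entry of size $\tau$ in each block, independently, where
$$\tau^2gk=2(1-\epsilon)\sigma^2\log m.$$
Consider one block, and reveal the others, which can only lower the Bayes risk. If $p_j$ are the posterior probabilities of the position, the risk in this block is
$$\tau^2\Big(1-E\sum_jp_j^2\Big)\ge\tau^2\big(1-E\max_jp_j\big).$$
The last expectation is the best probability of guessing the position.

The log likelihood ratio of the true position against pure noise is normal, with mean at most $(1-\epsilon)\log m$ and variance at most $2\log m$. It exceeds $(1-\epsilon/2)\log m$ with probability $o(1)$. By a change of measure, any guess succeeds with probability at most $o(1)+m^{-\epsilon/2}$. Summing over blocks gives $\rho(M)\ge(1-o(1))s\tau^2$. Finally $\log m\sim\log(n/s)$, and $\epsilon$ is arbitrary.

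(b) Let $k'=\lfloor(1-\epsilon)k\rfloor$. Project the observations on the top $k'$ eigenvectors of $\bar X_\pi\bar X_\pi^\top$, and divide coordinate $i$ by $\sqrt{k'\lambda_i}$. This gives $y'=Aa+\xi'$, where $\sqrt{k'/n}\,A$ has orthonormal rows. With high probability, the covariance of $\xi'$ given $X$ is at most $\sigma^2I/((g-\epsilon)k')$.

These operations depend only on $XX^\top$. By rotation invariance, $A$ is a rescaled uniformly random projection. For unit $u$ and $0<t<1$ it satisfies $P(|\|Au\|^2-1|>t)\le2e^{-c't^2k'}$ [14]. By [15, Theorem 9.11], its restricted isometry constant of order $3s$ is then
$$\delta=O_P\big(\sqrt{s\log(en/s)/k}\big)=o_P(1).$$

Condition on such an $X$ with $\delta\le\epsilon/10$. Measure squared errors in units of $(1+\delta)\sigma^2/((g-\epsilon)k')$. Each coordinate of $z=A^\top\xi'$ is then centred normal with variance at most one. Put
$$\lambda=\sqrt{2\log(n/s)},\qquad R=\lambda\sqrt s,\qquad\zeta^2=\sum_j(|z_j|-\lambda)_+^2.$$
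Then $E\zeta^2\le ne^{-\lambda^2/2}=s=o(R^2)$.

Let $a^0$ be the least squares estimate among $s$-sparse vectors, and let $h=a^0-a$. From $\|Ah\|^2\le2\langle z,h\rangle$ we get $\|h\|\le6R+4\zeta$. Form
$$a^0+A^\top(y'-Aa^0)=a+z+w,\qquad w=(I-A^\top A)h.$$
Soft threshold this vector at $(1+\epsilon)\lambda$. Let $\hat a$ be the projection of the result on the ball of radius $10R$ around $a^0$.

Suppose $\zeta\le\epsilon R$. The ball then contains $a$, so projecting does not increase the error. Any $s$ coordinates of $w$ have norm at most $10\delta R\le\epsilon R$. In particular, all but the largest $s$ coordinates are at most $\epsilon\lambda$ in absolute value.

On the support $S$ of $a$, the thresholding error is at most $(1+2\epsilon)R+\|z_S\|$. Off $S$ it is at most $\zeta+\epsilon R$. Hence
$$\|\hat a-a\|\le(1+4\epsilon)R+\|z_S\|.$$

If instead $\zeta>\epsilon R$, then $\|\hat a-a\|\le16R+4\zeta\le20\zeta/\epsilon$. Since $E\|z_S\|^2\le s$, the risk is at most $((1+4\epsilon)^2+o(1))R^2$, uniformly in $a$. Restore the units and let $\epsilon\to0$. ∎

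Combining this with Theorem 3.4 gives the exact value of input-dependent grouping.

*Theorem 3.6:* Assume (1) and $s\log(en/s)=o(k)$. For Gaussian inputs,
$$\min_{\pi\in\Pi}\rho(\bar X_\pi)=(1+o_P(1))\,\frac{2\sigma^2s\log(n/s)}{k\,G(\gamma)}.\tag{7}$$
This value is attained by the balanced $k$-means grouping, that is, by a maximizer of $\|\bar X_\pi\|_F$. If $k=o(l)$, the lower bound in (7) also holds for every fixed bounded input law of mean zero and variance one.

*Proof:* **Lower bound.** Put $\beta=1-1/G$ and $K=G+1$. Let $Z$ be an entry of $\bar X_\pi$ for a fixed $\pi$. For $u\ge0$ with $u^2\le Kk$,
$$P(|Z|>u)\le2e^{-(1-o(1))u^2/2}.$$
For bounded inputs this follows from Bernstein's inequality and $k=o(l)$. Since $\beta<1$, the central limit theorem and uniform integrability give
$$Ee^{\beta\min(Z^2,Kk)/2}\to(1-\beta)^{-1/2}=\sqrt G.$$

Write $M_j$ for the columns of $\bar X_\pi$, and note that $(\beta G-\log G)/2=\gamma$. Truncating a sum of nonnegative terms gives no more than truncating each term. So for $0<\epsilon<1/2$,
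$$P\Big(\sum_j\min(\|M_j\|^2,Kk)>(G+\epsilon)kn\Big)\le e^{-(\gamma+\beta\epsilon/2-o(1))kn}.$$
Take a union bound over $\pi$. With high probability, every grouping has at least $\epsilon n/(G+2\epsilon)$ columns of squared norm at most $(G+2\epsilon)k$. Apply Proposition 3.5(a) and let $\epsilon\to0$.

**Upper bound.** Let $\pi$ be the first maximizer of $\|\bar X_\pi\|_F$ in a fixed ordering of $\Pi$. It is a function of $XX^\top$. Let $\bar\lambda=\|\bar X_\pi\|_F^2/(kn)$ be the mean of the $\lambda_i(\pi)$.

By Theorem 3.4 the law $\mathcal N(0,G)$ is attainable, so $\bar\lambda\ge G-o_P(1)$. Proposition 3.2 then gives $\bar\lambda\to G$ and
$$0\le\frac1k\sum_i\psi(\lambda_i/\bar\lambda)=\frac1k\sum_i\psi(\lambda_i)-\psi(\bar\lambda)\le o_P(1).$$
The function $\psi$ is bounded away from zero outside any neighbourhood of $1$. Hence the empirical law of the eigenvalues tends to the point mass at $G$, and Proposition 3.5(b) applies. ∎

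*Remark:* For Gaussian inputs and a fixed grouping, Proposition 3.5 gives risk $(1+o_P(1))\rho_0$. Thus $G$ is exactly the gain over the groups used in [1].

### C. One-pass grouping

A *one-pass rule* assigns $X_t$ irrevocably to a group using only $X_1,\dots,X_t$, and ends with all groups of size $l$. The following rule runs in polynomial time and stores $O(kn)$ numbers.

---

**Algorithm 1** Greedy input shaping

**Given:** inputs arriving in $l$ rounds of $k$ samples.

- In the first round, put the $i$th sample in group $i$.
- Before each later round, let $\Sigma$ be the $k\times n$ matrix of group sums. Compute $U=(\Sigma\Sigma^\top)^{-1/2}\Sigma$.
- Give each arriving $X_t$ to the group $i$ with the largest $(UX_t)_i$ among those not yet served in this round.

**Output:** the grouping $\pi$.

---

*Theorem 3.7:* Assume (1), $s\log(en/s)=o(k)$ and Gaussian inputs. Put
$$G_1=\frac{(G(2\gamma)-1)^2}{8\gamma}.$$
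Every one-pass rule has $\rho(\bar X_\pi)\ge(1-o_P(1))\rho_0/G_1$, and Algorithm 1 attains this bound. Moreover $1<G_1<G(\gamma)$.

*Proof:* Consider
$$v'(u)=1+2\sqrt{2\gamma v(u)},\qquad v(0)=0.\tag{8}$$
Separating variables shows that the solution is unique and that $\psi(1+\sqrt{8\gamma v(u)})=4\gamma u$. Thus $v(1)=G_1$, and $G_1>1$.

**1) Every one-pass rule.** Put $b=\sqrt{2\log k}$. Given the past, the component of $X_t$ along each current group sum is standard normal; use any fixed direction for an empty group. Let $m_t$ be the largest of their absolute values, and put
$$e_t=(m_t-b)_++(\|X_t\|-\sqrt n)_+.$$
We have $E(m_t-b)_+^2\le ke^{-b^2/2}=1$, so $Ee_t^2=O(1)$.

Adding $X_t$ to a group sum of norm $r$ gives norm at most $\varphi(r)+e_t$, where $\varphi(r)=\sqrt{(r+b)^2+n}$. This map is increasing and $1$-Lipschitz. The sum of group $i$ therefore always has norm at most
$$\varphi^{\circ l}(0)+\sum_{\pi(t)=i}e_t,\tag{9}$$
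where $\varphi^{\circ l}$ is the $l$-fold iterate. By Cauchy–Schwarz,
$$E\sum_i\Big(\sum_{\pi(t)=i}e_t\Big)^2\le l\sum_tEe_t^2=O(kl^2)=o(kln).$$

Since $b\sqrt{l/n}\to\sqrt{2\gamma}$ and $b^2=o(n)$, the numbers $\varphi^{\circ m}(0)^2/(ln)$ form an Euler scheme for (8), with step $1/l$ and convergent coefficients. Hence $\|\bar X_\pi\|_F^2\le(G_1+o_P(1))kn$. For each $\epsilon>0$, a fixed positive fraction of the columns then has squared norm at most $(G_1+\epsilon)k$, with high probability. Proposition 3.5(a) gives the lower bound.

**2) Algorithm 1.** Let $M_m=\Sigma\Sigma^\top$ after $m$ rounds. It is almost surely nonsingular for $m\ge1$. Let $Z$ hold the samples of the next round, with rows ordered by group, and put $A=ZU^\top$. Then
$$M_{m+1}=M_m+M_m^{1/2}A^\top+AM_m^{1/2}+ZZ^\top.\tag{10}$$

Given the earlier rounds, the vectors $UX_t$ in this round are independent standard Gaussians in $\mathbb R^k$. So $A$ is independent of the earlier rounds. Reordering rows does not change $A^\top A$, and hence $EA^\top A=kI$.

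Let $\mu_q$ be the expected maximum of $q$ independent standard normals. By symmetry, each diagonal entry of $A$ has mean
$$b_k=\frac1k\sum_{q=1}^k\mu_q\sim\sqrt{2\log k}.$$
The sum of all entries has mean zero, so each off-diagonal entry has mean $-b_k/(k-1)$. Thus $EA=b_kI+\Delta$, with $\|\Delta\|\le b_k$ and $\|\Delta\|_F\le2b_k$.

Define $v_0=0$ and $v_{m+1}=v_m+2b_k\sqrt{v_m}+n$. Then $v_m\ge mn$ and $v_l/(ln)\to G_1$. Put
$$\eta_m=\big(E\|M_m-v_mI\|_F^2\big)^{1/2}.$$
Subtract the recursion for $v_mI$ from (10). There are three kinds of error.

- Comparing eigenvalues gives $\|M_m^{1/2}-\sqrt{v_m}I\|_F\le\|M_m-v_mI\|_F/\sqrt{v_m}$. So the terms containing $EA$ contribute at most $4b_k\eta_m/\sqrt{mn}+4b_k\sqrt{v_l}$ in $L^2$. They are absent for $m=0$.
- The norm of $ZZ^\top-nI$ is unaffected by the ordering, and $E\|ZZ^\top-nI\|_F^2=k(k+1)n$.
- The terms containing $A-EA$ are martingale differences. Each has second moment at most $4kE\operatorname{tr}M_m$, which is $O(k^2ln)$ by (9).

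Summing over rounds gives, for $m\le l$,
$$\eta_m\le\sum_{j=1}^{m-1}\frac{4b_k}{\sqrt{jn}}\,\eta_j+O(ln+kl\sqrt n).$$
The coefficients sum to at most $8b_k\sqrt{l/n}=O(1)$. Gronwall's inequality yields $\eta_l=o(\sqrt k\,ln)$.

Since $\bar X_\pi\bar X_\pi^\top/n=M_l/(ln)$, the empirical law of its eigenvalues tends to the point mass at $G_1$. The algorithm uses only inner products of samples, so Proposition 3.5(b) applies.

**3) Strict inequality.** With $\beta=1-1/G$ and $p(u)=\beta/(1-\beta+\beta u)$, put
$$H(u)=\tfrac12p(u)v(u)-\tfrac12\log(1-\beta+\beta u).$$
By (8), $H'=\gamma-\frac12(p\sqrt v-\sqrt{2\gamma})^2$. This is at most $\gamma$, and strictly less near $u=0$. Therefore
$$\beta G_1-\log G=2(H(1)-H(0))<2\gamma=\beta G-\log G,$$
and $G_1<G$. ∎

## IV. NUMERICAL VALUES

As $\gamma\to0$,
$$G=1+2\sqrt\gamma+O(\gamma),\qquad G_1=1+\tfrac43\sqrt{2\gamma}+O(\gamma).$$
The table evaluates the limiting formulas at the dimensions of two experiments in [1]. It is not a simulation, and it makes no claim about those data.

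| $(n,k,l)$ | $(l\log k)/n$ | $G$ | $G_1$ |
|---|---|---|---|
| $(10000,\,75,\,100)$ | 0.043 | 1.48 | 1.45 |
| $(450,\,100,\,200)$ | 2.05 | 7.05 | 6.92 |

## V. CONCLUDING REMARKS

A grouping carries about $\log k$ nats per sample. In regime (1), all of this can be spent on shaping the averaged inputs, and the only further restriction on the limiting law is that it be centred. For Gaussian inputs this determines the best possible improvement in sparse regression, both with and without the one-pass restriction.

Our results concern equal groups chosen from i.i.d. inputs without looking at the responses. For bounded inputs we have proved the lower bound in (7) when $k=o(l)$, but not that it is attained. The Markovian inputs of [1] are not covered.
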